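# The Range of GRIL: Realizable Landscapes in 2-parameter Persistence

Claude

*Autonomous unpublished manuscript*

**Abstract.** The topological layer D-GRIL is trained by moving a bifiltration function so that its landscape, GRIL, lowers a loss. We ask which landscapes can be reached at all. For worms of length one, the answer does not depend on the coefficient field. For longer worms, it is governed by the number of nonzero levels of the landscape. With one level the field is irrelevant, with two only its size matters, and with three the range records exactly which integer polynomial systems are solvable in the field. Over a finite field, recognizing a landscape is NP-complete when the length and the number of levels are both at least two, and takes polynomial time otherwise. It is even NP-hard to tell a GRIL vector produced by two disjoint paths from a vector that no complex produces approximately.

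## 1 Introduction

Persistence landscapes [3] turn barcodes into functions that a learning algorithm can use. In $1$-parameter persistence, the possible outputs are well understood. A landscape carries the same information as a barcode, and every finite barcode occurs over every field.

For $2$-parameter persistence, Vipond [20] defined a landscape from ranks over squares. Xin et al. [21] replaced the squares by *worms* and the rank by the generalized rank [13], obtaining GRIL. Mukherjee et al. [17] made its discrete version into the trainable layer D-GRIL. Related work studies what generalized ranks distinguish [6], geometric frameworks for landscapes [11], and the convergence of training to critical points [5]. Training also raises a question about the layer itself: *which landscapes does it output as its input varies?* To our knowledge, this has not been asked.

In this paper, we answer the question for the discrete $\ell$-worms of [17]. The *height* of a landscape is its number of nonzero levels. For landscapes of height at most $h$, we obtain the following classification.

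| | The range depends on | Recognition over a finite field |
|---|---|---|
| $\ell=1$ or $h=1$ | nothing about the field | polynomial time |
| $\ell\ge2$, $h=2$ | the size of the field | NP-complete |
| $\ell\ge2$, $h\ge3$ | the polynomial systems solvable in it | NP-complete |

The hardness survives sampling and approximation. It holds for lower-star bifiltrations of graphs with $\ell=2$ and ranks $k=1,2,3$, the configuration used in the experiments of [17].

The closest construction is that of Carlsson and Zomorodian [4], who use configurations of lines to produce continuous families of modules. We use such configurations too, but must recover one from an *arbitrary* module knowing only approximate landscape values. The passage from equations to configurations is due to von Staudt; see [12, 16, 19]. The two easy cases rest on known ideas. For $\ell=1$ we join bars into vines [7] and vines into interval modules, as in [15], and modules of height one are treated in [1]. Skryzalin and Carlsson [18] realize arbitrary rank functions by *signed* combinations, where our obstructions disappear. The hardness result of [2] concerns the distance between two given modules.

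## 2 Overview

A square has one lower corner. A discrete $\ell$-worm has $2\ell-1$ lower corners, equally spaced on a line of slope $-1$. Our construction exploits this spacing.

Take a module that equals $\mathbb F^h$ on a staircase whose tips lie on the line $x+y=0$, and shrink it to a subspace near each tip. Its generalized rank over a worm is the dimension of the intersection of the spaces at the lower corners. A worm inside the staircase can reach two tips only if all its corners sit near tips, and those tips then form an arithmetic progression. By choosing which progressions occur, we decide which intersections the landscape reveals. We can therefore write down the landscape without knowing the subspaces.

Conversely, we show that any module with nearly this landscape contains such subspaces after a small smoothing. Lines in $\mathbb F^2$ then encode colorings, and points and lines of the projective plane encode equations. A separate planar argument shows that height two cannot detect anything about the field beyond its size.

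## 3 Background

Section 3.1 recalls GRIL and the facts about generalized rank that we use. Section 3.2 introduces the problems that we encode.

### 3.1 Modules, worms and landscapes

A *grid* is a finite set of vertical and horizontal lines. It cuts $\mathbb R^2$ into half-open cells, closed on the left and below. A *module* is a finitely presented $2$-parameter persistence module over a field $\mathbb F$. Equivalently, it has finite-dimensional spaces, is constant on the cells of some grid, and vanishes on the cells unbounded to the left or below.

The homology of a sub-level set bifiltration of a finite complex is a module. Over a prime field, every module arises as such an $H_1$, using a circle for each generator and a disc for each relation [4, 14]. Over other fields, our statements concern modules.

Write $\mathbf 1=(1,1)$ and $Q_d(p)=p+[-d,d]^2$. The length $\ell\ge1$ is fixed throughout.

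**Definition 3.1 (discrete worm and GRIL, [17, 21]).** The $\ell$-worm with center $p$ and width $d>0$ is
$$W_d(p)=\bigcup_{j\in\mathbb Z,\ |j|<\ell}Q_d\big(p+jd(1,-1)\big).$$
Its lower and upper corners are
$$a_j=p+d(j-1,-j-1),\qquad b_j=p+d(j+1,-j+1).$$
The generalized rank $\operatorname{rk}^M(W)$ is the rank of $\varprojlim M|_W\to\varinjlim M|_W$. The landscape of $M$ is
$$\lambda^M(p,k)=\sup\{d>0:\operatorname{rk}^M(W_d(p))\ge k\},\qquad \sup\emptyset=0.$$
A *GRIL vector* lists these values at finitely many centers and ranks.

Let $\rho^M(p,d)$ be the rank of $M_{p-d\mathbf 1}\to M_{p+d\mathbf 1}$. Generalized rank does not increase when an interval grows [13], and $Q_d(p)\subseteq W_d(p)\subseteq Q_{\ell d}(p)$. Hence
$$\lambda^M(p,k)>d\ \Rightarrow\ \rho^M(p,d)\ge k,\qquad \lambda^M(p,k)<d\ \Rightarrow\ \rho^M(p,\ell d)<k.\tag{1}$$
In particular, the height of $\lambda^M$ is $\max_q\dim M_q$. We write $\mathcal R_{\ell,h}(\mathbb F)$ for the set of landscapes of height at most $h$ of modules over $\mathbb F$.

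**Proposition 3.2 ([8]).** *An element of $\varprojlim M|_W$ is a choice of vectors $x_j\in M_{a_j}$ such that $x_j$ and $x_{j+1}$ have the same image at $a_j\vee a_{j+1}$. Moreover, $\operatorname{rk}^M(W)$ is the number of full bars of $M$ along the zigzag*
$$a_{\ell-1}\le a_{\ell-1}\vee a_{\ell-2}\ge\dots\ge a_{1-\ell}\le b_{1-\ell}\ge b_{1-\ell}\wedge b_{2-\ell}\le\dots\le b_{\ell-1}.$$

We *transport* a subspace along a zigzag by taking images under forward maps and preimages under backward maps. If $X$ and $Y$ are the transports of the whole first space and of $0$, the number of full bars is $\dim X-\dim Y$. This can be checked on each bar separately.

### 3.2 Intersection problems

**Definition 3.3.** An *intersection problem* $\Pi$ in dimension $h$ consists of:

- finitely many variables $i$, each with an integer $1\le m_i\le h$;
- constraints $S$, each a set of two or three variables with an integer $0\le m_S\le\min_{i\in S}m_i$.

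A *solution* over $\mathbb F$ is a family of subspaces $V_i\subseteq\mathbb F^h$ with $\dim V_i=m_i$ and $\dim\bigcap_{i\in S}V_i=m_S$. We call $\Pi$ *binary* if every constraint has size two.

The *coloring problem* of a graph or $3$-uniform hypergraph has $h=2$, with $m_i=1$ for every vertex and $m_S=0$ for every edge. Its solutions over $\mathbb F_q$ are the colorings by the $q+1$ lines of $\mathbb F_q^2$ with no monochromatic edge.

**Proposition 3.4 (von Staudt).** *From a finite system of integer polynomial equations, one can compute in polynomial time a binary intersection problem in dimension $3$ that is solvable over exactly the same fields.*

We include a proof in Appendix A, since we need the statement for small fields too.

## 4 Realizability of GRIL

Section 4.1 states the encoding theorem. Sections 4.2 and 4.3 give the two columns of the classification, and Section 4.4 treats GRIL vectors. All proofs are in Appendix A.

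A *candidate* of height at most $h$ is a function $\lambda(p,k)$ that vanishes for $k>h$. It is given by a rational line arrangement in the plane, together with a rational affine function on each relatively open face for each $k\le h$.

### 4.1 Encoding subspaces in a landscape

**Theorem 4.1.** *Fix $\ell,h\ge2$. From an intersection problem $\Pi$ in dimension $h$, one can compute in polynomial time a candidate $\lambda_\Pi$ of height at most $h$ and a finite set $P\subset\mathbb Z^2$ with polynomially bounded coordinates. They have the following properties over every field.*

*(a) If $\Pi$ has a solution, some module $M$ has $\lambda^M=\lambda_\Pi$ at all centers in $P$. If $\Pi$ is also binary, equality holds at all centers in $\mathbb R^2$.*

*(b) If some module $M$ has $|\lambda^M(p,k)-\lambda_\Pi(p,k)|<1$ for all $p\in P$ and $k\le h+1$, then $\Pi$ has a solution.*

Part (b) assumes no bound on the dimensions of $M$.

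*Overview of the proof:* Part (a) uses the staircase of Section 2. For (b), we replace each space of $M$ by the image of a short diagonal map. By (1), these images have the expected dimensions and inject into a common $h$-dimensional space. One worm for each progression then measures the required intersection.

### 4.2 Dependence on the field

**Theorem 4.2.** *Let $\mathbb F$ and $\mathbb F'$ be fields. The inclusion $\mathcal R_{\ell,h}(\mathbb F)\subseteq\mathcal R_{\ell,h}(\mathbb F')$ holds:*

1. *always, if $\ell=1$ or $h=1$;*
2. *exactly when $\mathbb F'$ is infinite or $|\mathbb F|\le|\mathbb F'|$, if $\ell\ge2$ and $h=2$;*
3. *exactly when every finite system of integer polynomial equations solvable in $\mathbb F$ is solvable in $\mathbb F'$, if $\ell\ge2$ and $h\ge3$.*

*Overview of the proof:* Necessity follows from Theorem 4.1. The main case of sufficiency is $h=2$. There the invertible maps of a module have no monodromy, so they can all be made identities. We move the kernels and images of the other maps to the new field. Each square of the diagram then commutes up to a scalar, and planarity lets us remove these scalars one at a time.

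### 4.3 Recognizing a landscape

**Theorem 4.3.** *Fix $\ell$, $h$ and $\mathbb F$. Deciding whether a candidate belongs to $\mathcal R_{\ell,h}(\mathbb F)$ is:*

1. *solvable in polynomial time, if $\ell=1$ or $h=1$;*
2. *NP-complete, if $\ell,h\ge2$ and $\mathbb F$ is finite;*
3. *$\exists\mathbb R$-complete, if $\ell\ge2$, $h\ge3$ and $\mathbb F=\mathbb R$;*
4. *Turing equivalent to Hilbert's tenth problem over $\mathbb Q$, if $\ell\ge2$, $h\ge3$ and $\mathbb F=\mathbb Q$.*

*Overview of the proof:* Hardness follows from Theorem 4.1. For the upper bounds, every line across which a module changes is visible in its landscape. Thus any realization is described by polynomially many matrices of size at most $h$.

### 4.4 Practical Considerations

D-GRIL evaluates a landscape at finitely many centers, and a loss usually asks for an approximate match. Theorem 4.1 allows for both. Distances below are in the maximum norm.

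**Corollary 4.4.** *Fix $\ell\ge2$ and a finite field, such as $\mathbb Z_2$. Given $s$ integer centers, a target $y\in\mathbb Q^{3s}$ for the ranks $k=1,2,3$, and a graph $K$ consisting of two disjoint paths, it is NP-hard to distinguish the following cases.*

- *The target is exactly the $H_0$ GRIL vector of a lower-star bifiltration of $K$.*
- *The target is at distance at least $1$ from the GRIL vector of every bifiltered finite complex, in every homology degree.*

Unless $\mathrm P=\mathrm{NP}$, no polynomial-time method therefore fits every attainable target to error less than $1$, even if it may change the complex. This is a worst-case statement with a growing number of centers. If the centers are rescaled into the unit square, the gap is inverse polynomial.

**Corollary 4.5.** *Let $\ell\ge2$, and let $\mathbb F\ne\mathbb F'$ be prime fields. For suitable centers and $k=1,2,3,4$, some bifiltered complex has a GRIL vector over $\mathbb F$ at distance at least $1$ from every GRIL vector over $\mathbb F'$.*

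For $\ell=1$, a change of coefficients can always be compensated by changing the complex. For longer worms it cannot. These vectors also cannot be approximated using direct sums of interval modules, whose landscapes are the same over all fields.

## 5 Conclusion

We determined how the range of GRIL depends on the field for every worm length and height, and the complexity of recognizing it over every finite field. Both change at $\ell=2$, the length used in D-GRIL.

Three questions are not settled here. We do not determine the complexity at height two over infinite fields. We do not know whether realizability of a GRIL *vector* by an unrestricted complex lies in NP over a finite field. Finally, our encoding uses the corners of discrete worms and does not cover the straight-sided worms also defined in [21].

## Appendix A. Formal Definitions and Proofs

### A.1 Preliminaries

The *type* of a worm with respect to a grid is the sequence of cells containing the vertices of its zigzag. For a module on that grid, the generalized rank depends only on the type.

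**Lemma A.1.** *Fix a rational grid. Let $r$ assign a number in $\{0,\dots,h\}$ to each type, with value $0$ when $a_0$ lies in a cell unbounded to the left or below. There are polynomially many types, and $\sup\{d:r(W_d(p))\ge k\}$ is a candidate computable from $r$ in polynomial time.*

*Proof.* In $(p,d)$-space, take the plane $d=0$ and the planes $p^x+jd=a$ and $p^y+jd=b$, where $|j|\le\ell$ and $x=a$, $y=b$ are grid lines. The type is constant on each face of this arrangement with $d>0$.

Project the vertical planes and the pairwise intersections of the other planes to the $p$-plane. Over each face of the resulting line arrangement, the nonvertical planes have a fixed order. The supremum is finite and is given there by one of these planes. ∎

*Proof of Proposition 3.4.* Variables of dimensions $1$ and $2$ are points and lines of the projective plane. Binary constraints express incidence and non-incidence.

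Introduce four points $O,E,X,Y$ and, for each pair, a line through that pair missing the other two points. In any solution, choose affine coordinates with $O=(0,0)$ and $E=(1,1)$, and with $X,Y$ the horizontal and vertical directions. Represent an unknown $a$ by a point $(a,a)$ on $OE$ and off $XY$. The points $O,E$ represent $0,1$.

Incidence constraints define the join of two distinct points and the meet of two distinct lines. Intersecting a vertical and a horizontal line thus constructs $(a,b)$ from $a$ and $b$. Intersect the line through $O$ and $(1,m)$ with $XY$, and join the result to $(0,b)$. This gives the line $y=mx+b$. Requiring it to contain $(a,c)$ expresses $c=ma+b$.

For all values of the unknowns, these joins and meets involve distinct objects. With auxiliary unknowns, any integer polynomial system can be rewritten in polynomial time using equations $c=ma+b$ and the constants $0,1$. ∎

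### A.2 The construction

Fix $\Pi$ and $\ell\ge2$.

**Tests.** Take a rational vector space with a basis vector $z_i$ for each variable and two basis vectors $u_S,v_S$ for each constraint. Write
$$A(u,v)=\Big(\tfrac{1-j}{2}\,u+\tfrac{1+j}{2}\,v\Big)_{|j|<\ell}.$$
Label $z_i$ by $i$. Label $u_S$, $v_S$ and, if $|S|=3$, their midpoint by the members of $S$. The *tests* are the following progressions $A$, each with a number $m_A$:

- $A(u_S,v_S)$, with $m_A=m_S$;
- $A(z_i,c)$, with $m_A=m_i$, whenever $c$ is a point of some $A(u_S,v_S)$ labelled $i$.

Let $T$ consist of the labelled points and all terms of tests. The labelled terms of a test have indices $\pm1$ and possibly $0$. Call a test *ternary* if it has three labelled terms.

Put $m_t=m_i$ if $t$ has label $i$, and $m_t=h$ if $t$ is unlabelled. Then $\Pi$ is solvable exactly when there are subspaces $V_t\subseteq\mathbb F^h$ with
$$\dim V_t=m_t,\qquad \dim(V_{t_{-1}}\cap V_{t_0}\cap V_{t_1})=m_A\quad\text{for every test }A=(t_j).\tag{2}$$
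Indeed, tests of the second kind force points with the same label to carry the same subspace.

**Lemma A.2.** *Two distinct labelled points lie in at most one test. Every $(2\ell-1)$-term progression in $T$ containing them is a test, up to reversal. Moreover, $T$ can be embedded in polynomial time in $\{0,\dots,t_*\}$, with $t_*$ polynomially bounded, so that tests remain progressions and both statements remain true.*

*Proof.* Each point of $T$ is a $z_i$, a term of some $A(u_S,v_S)$, or a term $\alpha z_i+(1-\alpha)c$ of a test $A(z_i,c)$ with $\alpha\ne0,1$. A point of the last form determines $\alpha$, $i$ and $c$. Consider the affine line through two labelled points.

- If they are $z_i$ and $z_{i'}$, or belong to different constraints, the line contains no other point of $T$.
- If they belong to the same constraint $S$, it meets $T$ in $A(u_S,v_S)$.
- If they are $z_i$ and $c$, it meets $T$ in $A(z_i,c)$ when this is a test, and in the two points otherwise.

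Since $2\ell-1\ge3$, the first two statements follow.

Choose a linear functional that is nonzero on every nonzero vector $t-2t'+t''$ with $t,t',t''\in T$. Assign its values on the basis one at a time, using multiples of $4$. Each such vector excludes at most one value, at its last nonzero coordinate, so values up to $4|T|^3$ suffice.

The functional is integral on $T$, is injective on $T$ (take $t''=t'$), and creates no new progressions. Translate its image to be nonnegative. ∎

From now on $T\subseteq\{0,\dots,t_*\}$, and tests are listed in increasing order.

**The staircase.** Set
$$R=\ell(\ell+2),\qquad C=2\ell(\ell+1)(\ell+2),\qquad g_t=4C(t,-t).$$
Write $g^\uparrow=\{q:q\ge g\}$ and $U=\bigcup_{t\in T}g_t^\uparrow$. The *box* of $t$ is $B_t=g_t+[0,C)^2$. A point of $B_t$ lies above no $g_{t'}$ with $t'\ne t$. Therefore
$$q\le q'\in B_t\quad\Longrightarrow\quad q\in B_t\ \text{ or }\ q\notin U.\tag{3}$$
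A worm *visits* $t$ if one of its lower corners lies in $B_t$.

**Lemma A.3.** *If a worm has all lower corners in $U$ and visits two labelled points, there is a unique test $(t_j)$ with $a_j\in g_{t_j}+[0,2C)^2$ for all $j$.*

*Proof.* All lower corners have the same coordinate sum, which is less than $2C$. Choose $t_j$ with $g_{t_j}\le a_j$. Then $a_j-g_{t_j}\in[0,2C)^2$, and this determines $t_j$.

The corners form a progression, so $4C|t_{j-1}-2t_j+t_{j+1}|<4C$. Hence the $t_j$ form a progression too. It is nondecreasing because $4C(t_{j+1}-t_j)>-2C$. It contains both visited points, so Lemma A.2 applies. ∎

**The candidate.** Put $r(W)=0$ if a lower corner of $W$ lies outside $U$. Otherwise put
$$r(W)=\begin{cases}h&\text{if }W\text{ visits no labelled point},\\ m_t&\text{if }t\text{ is the only labelled point it visits},\\ m_A&\text{if it visits at least two, with }A\text{ given by Lemma A.3}.\end{cases}$$
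Define $\lambda_\Pi(p,k)=\sup\{d:r(W_d(p))\ge k\}$. Lemma A.1 computes this candidate in polynomial time.

**The centers.** For a test $A=(t_j)$, let
$$g_A=g_{t_{-1}}\vee g_{t_1},\qquad p_A=g_A+\tfrac C2\mathbf 1,\qquad d_A=4C(t_1-t_0).$$
The lower corners of $W_{d_A+\delta}(p_A)$ satisfy
$$a_j-g_{t_j}=\tfrac C2\mathbf 1+\delta\,(j-1,-j-1).\tag{4}$$
Let $\omega=(8Ct_*+3C)\mathbf 1$, which lies above every $W_{d_A}(p_A)$. To form $P$, take the integer points between $-\omega$ and $\omega$, remove the squares $g_A+[0,2C)^2$ of the ternary tests, and add all the centers $p_A$.

### A.3 Proof of Theorem 4.1

**Part (a).** Take subspaces satisfying (2). Let $M_q$ be $V_t$ on $B_t$, the space $\mathbb F^h$ on the rest of $U$, and $0$ outside $U$. By (3), inclusions make this a module.

The limit over a worm is $\bigcap_jM_{a_j}$. It injects into the colimit, since its inclusion in $\mathbb F^h$ factors through the colimit. Thus $\operatorname{rk}^M(W)=r(W)$, except possibly when $W$ has all lower corners in $U$ and visits exactly two labelled points of a ternary test $A$. This proves the binary case.

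The center of an exceptional worm is $(a_1^x,a_{-1}^y)$. By Lemma A.3 it lies in $g_A+[0,2C)^2$, whose only point in $P$ is $p_A$. At that center, (4) gives the three middle offsets
$$(\tfrac C2-2\delta,\tfrac C2),\qquad(\tfrac C2-\delta,\tfrac C2-\delta),\qquad(\tfrac C2,\tfrac C2-2\delta).$$
If the first or the last lies in $[0,C)^2$, all three do. So no worm centered in $P$ is exceptional.

**Part (b).** Let $M$ satisfy the hypothesis, and put
$$N_q=\operatorname{im}(M_{q-\ell\mathbf 1}\to M_{q+\ell\mathbf 1}).$$
The maps of $M$ induce maps $N_q\to N_{q'}$ for $q\le q'$.

*Step 1: a criterion for injectivity.* Suppose that $q\in P$, $1\le m\le h$ and $n\ge1$ satisfy
$$\lambda_\Pi(q,m+1)=0,\qquad\lambda_\Pi(q,m)\ge\ell+n+1.$$
Then $\lambda^M(q,m+1)<1$ and $\lambda^M(q,m)>\ell+n$. By (1), $\dim N_q\le m$ and $\rho^M(q,\ell+n)\ge m$. Hence $\dim N_q=m$, and $N_q\to N_{q'}$ is injective whenever $q\le q'\le q+n\mathbf 1$.

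For $q\in B_t$ we have $\lambda_\Pi(q,m_t+1)=0$, by (3) applied to the corner $a_0$. Also, $Q_{\ell d}(q)\subseteq g_t^\uparrow$ implies $\lambda_\Pi(q,m_t)\ge d$. If this square meets no box, then $\lambda_\Pi(q,h)\ge d$. The criterion therefore applies to $q\in P$ in three cases:

1. $Q_R(q)$ lies in some $g_t^\uparrow$ and meets no box, with $m=h$ and $n=1$;
2. $q\in g_t+[R,C-1]^2$, with $m=m_t$ and $n=1$;
3. $q=g_t+(C-1)\mathbf 1$, with $m=m_t$ and $n=R+1$, since $\ell(\ell+R+2)=C/2$.

*Step 2: a common ambient space.* By case 1, $V=N_\omega$ has dimension $h$.

Let $g=g_t\vee g_{t'}$ for consecutive terms $t,t'$ of a test. Walk in unit steps from $g+R\mathbf 1$ diagonally to $g+3C\mathbf 1$, then upward, then rightward to $\omega$. This walk stays in $P$. Indeed, $g$ determines $\{t,t'\}$, so it differs from every $g_A$ by Lemma A.2, and the last two legs have a coordinate congruent to $3C$ modulo $4C$. Case 1 applies throughout, because $g^\uparrow$ meets no box. Thus
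$$N_{g+R\mathbf 1}\to V\quad\text{is injective.}\tag{5}$$

For $t\in T$, the same kind of walk, starting at $g_t+(C+R)\mathbf 1$, shows that the last map in
$$N_{g_t+R\mathbf 1}\ \xrightarrow{\ \cong\ }\ N_{g_t+(C-1)\mathbf 1}\ \hookrightarrow\ N_{g_t+(C+R)\mathbf 1}\ \hookrightarrow\ V\tag{6}$$
is injective. The first two arrows come from cases 2 and 3. Let $V_t$ be the image of the composite, so $\dim V_t=m_t$. Since $C/2\le C-1-\ell$, we have
$$a\le g_t+\tfrac C2\mathbf 1\quad\Longrightarrow\quad\operatorname{im}(M_a\to M_{\omega+\ell\mathbf 1})\subseteq V_t.\tag{7}$$

Fix a test $A=(t_j)$ and let $D=V_{t_{-1}}\cap V_{t_0}\cap V_{t_1}$. Its other terms are unlabelled, so $D=\bigcap_jV_{t_j}$. It remains to prove $\dim D=m_A$.

*Step 3: $\dim D\le m_A$.* For $d\ge d_A-1$, equations (3) and (4) show that each of the three middle corners of $W_d(p_A)$ lies in its box or outside $U$. Thus $r(W_d(p_A))\le m_A$, and $\lambda_\Pi(p_A,m_A+1)\le d_A-1$. It follows that $\lambda^M(p_A,m_A+1)<d_A$, so
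$$\operatorname{rk}^M(W_{d_A}(p_A))\le m_A.$$

Given $v\in D$, lift it to $x_j\in N_{g_{t_j}+R\mathbf 1}$ for each $j$. By (5), consecutive lifts agree at $(g_{t_j}\vee g_{t_{j+1}})+(R+\ell)\mathbf 1$. Since $R+\ell\le C/2$, we may push them to the lower corners of $W_{d_A}(p_A)$. By Proposition 3.2 they define an element of the limit.

The worm lies below $\omega$, so its colimit maps to $M_{\omega+\ell\mathbf 1}$. This map sends the class of our element to $v$. The generalized rank is therefore at least $\dim D$.

*Step 4: $\dim D\ge m_A$.* Assume $m_A\ge1$. By (4), $r(W_{d_A+1}(p_A))=m_A$. Hence $\lambda^M(p_A,m_A)>d_A$, and some $W=W_d(p_A)$ with $d>d_A$ has $\operatorname{rk}^M(W)\ge m_A$.

Let $q=g_{t_0}+(C+R)\mathbf 1$. The square $Q_\ell(q)$ lies in the central square of $W$, below $p_A$. So the image of $\varprojlim M|_W$ in $M_{q+\ell\mathbf 1}$ lies in $N_q$ and has dimension at least $m_A$. By (6), its image in $V$ has the same dimension.

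The map from the limit to $V$ factors through $M_{p_A}$, and hence through $M_{a_j}$ for $j=-1,0,1$, because these corners lie below $p_A$. By (4) and (7), its image lies in $D$.

Thus the $V_t$ satisfy (2), and $\Pi$ has a solution. ∎

### A.4 Proof of Theorem 4.2

**Length one.** Let $M$ be a module on a grid. Its landscape is determined by its barcodes on the diagonals $L_c=\{(t,t-c):t\in\mathbb R\}$. The grid lines $x=a$ and $y=b$ cross $L_c$ at times $a$ and $b+c$. Call these the *crossing functions*, and call $c$ *critical* if $L_c$ contains a grid vertex.

Between critical values, the diagonal meets a fixed sequence of cells. Its bars there are $[\beta(c),\delta(c))$ for fixed crossing functions $\beta,\delta$, where $\delta=\infty$ is allowed. At a critical value, the barcode is the limit from either side with empty bars discarded, because ranks between interior points of cells are locally constant.

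Match bars with equal nonempty limits across each critical value. This produces finitely many vines. Where a vine shrinks to an empty bar, continue both endpoints by the same crossing function. Each vine is then a pair of continuous functions $\beta\le\delta$ on $\mathbb R$, made of pieces of crossing functions (or with $\delta\equiv\infty$).

Their slopes are $0$ and $1$, so $U_\beta=\{(x,y):x\ge\beta(x-y)\}$ is a closed upper set. Its boundary lies on grid lines, so it is a union of cells. The same holds for $U_\delta$, with $U_\infty=\emptyset$.

For each vine, take the module equal to $\mathbb F'$ on $U_\beta\setminus U_\delta$, with identity maps there, and zero elsewhere. The direct sum has the same barcode as $M$ on every diagonal, and hence the same landscape.

**Height at most two.** View $M$ as a commutative diagram on a finite rectangular graph. Call an edge *rigid* if its map has rank $2$. The *rank* of a unit square is the rank of its composite map. All edges of a square of rank $2$ are rigid.

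*Claim: if every boundary edge of a set of unit squares is rigid, then all its squares have rank $2$.* Here a boundary edge is one lying in exactly one square of the set. To prove the claim, take the leftmost of the topmost squares. Its left and top edges are rigid and form a directed path, so it has rank $2$. Removing it leaves a set with rigid boundary, and induction applies.

Every simple cycle of rigid edges therefore bounds a disc of commuting isomorphisms, so the composite around it is the identity. We may thus identify all two-dimensional spaces with $\mathbb F^2$ so that every rigid edge is an identity.

Finitely many lines of $\mathbb F^2$ occur as kernels or images of edges. If $\mathbb F'$ is infinite or $|\mathbb F|\le|\mathbb F'|$, there is an injection $\iota$ from these lines to the lines of $\mathbb F'^2$. If $h=1$, there are no such lines and no condition is needed. Call these lines, the zero spaces and the whole spaces *marked*. Let $\iota$ send zero spaces to zero spaces and whole spaces to whole spaces.

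Define a diagram $M'$ over $\mathbb F'$ with the same dimensions. Rigid edges are identities, and zero edges stay zero. An edge of rank one with kernel $K$ and image $I$ becomes any map with kernel $\iota K$ and image $\iota I$.

Along a rank-one edge, the image of $X$ is $0$ if $X\subseteq K$ and is $I$ otherwise. The preimage of $X$ is the whole space if $I\subseteq X$ and is $K$ otherwise. Consequently, transport along any edge preserves marked subspaces and commutes with $\iota$.

In particular, the two composites of a square in $M'$ have the same kernel and image. They are equal for squares of rank $0$ or $2$, and differ by a nonzero scalar for squares of rank $1$.

By the claim, every nonempty set of rank-one squares has a nonrigid boundary edge, which must have rank one. Remove squares along such edges one at a time, and reverse the order. Each square in the resulting list has a rank-one edge belonging to no earlier square. Rescaling these edges in order makes every square commute, without changing any kernel or image.

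Thus $M'$ is a module. The transport formula after Proposition 3.2 gives $\lambda^{M'}=\lambda^M$. When $h=1$, we can take every nonzero map of $M'$ to be $1$.

**Arbitrary height.** Treat the matrix entries of $M$ as unknowns. Commutativity is a system of integer polynomial equations.

For each of the finitely many types of worm, the limit-to-colimit map of its zigzag has the form $\ker X\to\operatorname{coker}Y$, induced by a matrix $Z$. The entries of $X,Y,Z$ are integer polynomials in the unknowns. The rank of this map is
$$\operatorname{rank}\begin{pmatrix}X&0\\Z&Y\end{pmatrix}-\operatorname{rank}X-\operatorname{rank}Y.\tag{8}$$
A matrix rank is prescribed by requiring the larger minors to vanish and one suitable minor to have an inverse. Prescribe all these ranks as they are for $M$. The resulting system is solvable over $\mathbb F$, and any solution over $\mathbb F'$ is a module with landscape $\lambda^M$.

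**Necessity.** Suppose the inclusion of ranges holds with $\ell,h\ge2$. By Theorem 4.1, every binary problem in dimension between $2$ and $h$ that is solvable over $\mathbb F$ is solvable over $\mathbb F'$.

If $|\mathbb F'|=q$ is finite and $|\mathbb F|>q$, the coloring problem of the complete graph on $q+2$ vertices contradicts this. For $h\ge3$, apply Proposition 3.4. ∎

### A.5 Proof of Theorem 4.3

Suppose a candidate $\lambda$ equals $\lambda^M$. By (1),
$$\#\{k:\lambda(p,k)>0\}=\rho^M(p,\varepsilon)\quad\text{for all small }\varepsilon>0.\tag{9}$$
In the interior of a cell, this number is $\dim M_p$. In the interior of a side, it is the rank of the map across that side.

Suppose the map across a side is not an isomorphism, and let $k$ be the larger of the two dimensions. Then $\lambda(\cdot,k)$ vanishes along the side and is positive in the interior of an adjacent cell. A nonnegative affine function that vanishes at an interior point of its domain vanishes identically. So the side lies on a line of the input arrangement.

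We may therefore take the grid of $M$ to consist of the vertical and horizontal input lines.

If $h=1$, equation (9) gives all dimensions and edge ranks. Set every nonzero map to $1$. If $\ell=1$, read off the barcode on one diagonal in each noncritical strip, using
$$\rho^M(p,d)=\#\{k:\lambda(p,k)>d\}$$
whenever $p\pm d\mathbf 1$ are interior to cells. Then join the bars into vines.

In both cases, Section A.4 shows that this produces a realization whenever one exists. We reject if the construction fails. Otherwise we compute the landscape of the result by Lemma A.1 and compare it with $\lambda$ on the overlay of the two arrangements. By Theorem 4.2 we may work over $\mathbb Z_2$. This proves part 1.

In general, the matrices of a module on the input grid form a certificate. Equation (8) and Lemma A.1 verify it with polynomially many steps, counting field operations and zero tests as single steps. This gives membership in NP for finite fields. It gives membership in $\exists\mathbb R$ for $\mathbb R$, since that class consists of the problems with polynomial-time real verification algorithms [10]. Enumerating the possible dimensions and ranks reduces the rational case to finitely many polynomial systems.

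For hardness, Theorem 4.1 says that a binary $\Pi$ is solvable exactly when $\lambda_\Pi$ is realizable. Over $\mathbb F_q$, use graph $(q+1)$-colorability, which is NP-hard because $q+1\ge3$. Over $\mathbb R$ and $\mathbb Q$, use Proposition 3.4. ∎

### A.6 Proofs of the corollaries

*Proof of Corollary 4.4.* For every fixed $c\ge2$, it is NP-hard to distinguish $2$-colorable $3$-uniform hypergraphs from those that are not $c$-colorable [9]. Take $c=|\mathbb F|+1$, and apply Theorem 4.1 to the coloring problem. Let $y$ list $\lambda_\Pi$ on $P\times\{1,2,3\}$. If the hypergraph is not $c$-colorable, part (b) gives the second case.

Let $K$ consist of two paths, one for each color. Each has two consecutive vertices for every $t\in T$, in increasing order of $t$. Given a $2$-coloring, assign values on each path as follows. If the label of $t$ has the other color, its two vertices receive $g_t+(0,C)$ and $g_t+(C,0)$. Otherwise both receive $g_t$.

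Along each path, the first coordinate is nondecreasing and the second is nonincreasing. Every lower-star sub-level set of the path is therefore connected or empty. It is nonempty exactly on $U$ minus the boxes of the other color.

So $H_0$ is the module of Section A.3 for the solution that uses the two coordinate axes of $\mathbb F^2$. Its GRIL vector is $y$. ∎

*Proof of Corollary 4.5.* If $\mathbb F$ has characteristic $p>0$, use the equation $p=0$. If $\mathbb F=\mathbb Q$ and $\mathbb F'$ has characteristic $p$, use $px=1$. In either case the equation is solvable over $\mathbb F$ and not over $\mathbb F'$.

Apply Proposition 3.4 and Theorem 4.1 with $h=3$. Realize the module from part (a) by a bifiltered complex, as in Section 3.1. Part (b) gives the stated distance. ∎
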